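\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ov}{\mathrm{Ov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\LTB}{\mathcal{L}_{TB}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Dir}{\mathcal{E}}

\title{The Price of Certifiable GFlowNets:\\ Tight Query Bounds for Balance and TV Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

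\begin{document}
\maketitle

\begin{abstract}
Generative Flow Networks (GFlowNets) admit statistical certificates: a small trajectory balance loss on forward and backward samples implies a small Total Variation (TV) error. These certificates are often vacuous for accurate models. We determine the cost of obtaining a model that can be certified, for rewards on $\{0,1\}^n$ on which the Metropolis chain mixes in polynomial time. First, small loss is attainable with $K\ge 2^{n/3}$ reward queries in training and $T$ per trajectory exactly when $KT^2\gtrsim 2^n$. The lower bound covers every state graph, backward policy and training method, even when the partition function and exact target samples are supplied. It remains exponential after unlimited training of a model of subexponential size. Second, we allow arbitrary certificates. With $J\le 2^{n/4}$ target samples in training, the optimal total budget is $(2^n/J)^{1/3}$. Both laws are tight up to polynomial factors in $n$. Hence, on one and the same class of rewards, sampling costs $\poly(n)$, certified sampling costs $2^{n/4}$, and balance costs $2^{n/3}$.
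\end{abstract}

\section{Introduction}

Generative Flow Networks (GFlowNets) construct an object through a sequence of random decisions, with the aim of producing it with probability proportional to its reward~\citep{bengio2021,bengio2023}. They are trained to balance a forward policy against a backward policy~\citep{malkin2022}. Balance can be checked one trajectory at a time, which offers something that a Markov chain of unknown mixing time does not: evidence that the sampler is correct.

\citet{lei2026} make this precise. They bound the Total Variation (TV) error by the trajectory balance (TB) loss observed on forward trajectories and on backward trajectories started from target samples. The number of trajectories needed does not depend on the size of the state space. They also show that an accurate model can have a large loss, and their experiments display the gap: on an RNA design task the certificate stays at $1$ while the true error falls to $0.034$. One may hope to close the gap with longer training, a better backward policy, latent states, or a sharper certificate. This leads to the question we study: \emph{if a reward can be sampled cheaply, how much more does it cost to sample it with a certificate?}

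We answer this question in the reward-query model, for rewards on $\{0,1\}^n$ on which the bit-flip Metropolis chain mixes rapidly. Table~\ref{tab:main} summarizes the answer. We make three contributions.

\begin{enumerate}
\item We prove that balance is exponentially more expensive than sampling, whatever the state graph, backward policy or training method. Knowing the partition function does not help. Unlimited training does not help either, unless the model is exponentially large.
\item We construct a GFlowNet that meets this lower bound along the whole trade-off curve $KT^2\approx 2^n$, $K\ge2^{n/3}$, between training and rollout costs.
\item We determine the cost of certified sampling over \emph{all} valid certificates. The optimal certificate uses no backward policy and no estimate of the partition function, and it is exponentially cheaper than balance.
\end{enumerate}

\begin{table}[h]
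\centering
\caption{Optimal worst-case number of reward queries and target samples for rapidly mixing rewards on $\{0,1\}^n$, up to polynomial factors. Budgets include training and one rollout.}
\label{tab:main}
\begin{tabular}{lccc}
\toprule
Goal & Budget & Lower bound & Upper bound\\
\midrule
Small TV error & $\poly(n)$ & & Remark~\ref{rem:easy}\\
Certified small TV error & $2^{n/4}$ & Thm.~\ref{thm:cert-lower} & Thm.~\ref{thm:cert-upper}\\
\quad with $\poly(n)$ target samples in training & $2^{n/3}$ & Thm.~\ref{thm:cert-lower} & Thm.~\ref{thm:cert-upper}\\
Small TB loss, forward and backward & $2^{n/3}$ & Thm.~\ref{thm:bal-lower} & Thm.~\ref{thm:bal-upper}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation.} The objects are the points of $\X=\{0,1\}^n$, where $n$ exceeds an absolute constant. A reward is any function $R:\X\to[2^{-n^2},2^{n^2}]$. Its partition function is $Z^*=\sum_xR(x)$ and its target distribution is $\pi=R/Z^*$. The letter $C$ denotes an absolute constant. Appendix~\ref{app:notation} lists the main symbols.

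\paragraph{GFlowNets.} A GFlowNet consists of a finite directed acyclic graph (DAG) with initial state $s_0$ and terminal set $\X$, a forward policy $P_F$, a backward policy $P_B$, and a scalar $Z>0$. The DAG is arbitrary and may be chosen during training. The forward policy induces a law $P_F(\tau)$ on trajectories, with terminal marginal $P_T$. Starting $P_B$ from a target sample gives the law $\hat\pi(\tau)=\pi(x)P_B(\tau\mid x)$, where $x$ is the endpoint of $\tau$. We allow zero transition probabilities. They can be removed by mixing in an arbitrarily small multiple of the uniform policy.

\paragraph{Training Objective and TV Error.} The TB loss, the TV error and the \emph{overlap} are
\[
\LTB(\tau)=\Big(\log\frac{ZP_F(\tau)}{R(x)P_B(\tau\mid x)}\Big)^2,\qquad
\TV(P_T,\pi)=\frac12\sum_x|P_T(x)-\pi(x)|,
\]
\[
\Ov=\sum_\tau\min\{P_F(\tau),\hat\pi(\tau)\}=1-\TV(P_F,\hat\pi).
\]

\paragraph{Cost Model.} We count reward queries and target samples, and leave all other computation free. A policy is a deterministic procedure that reads the parameters $\theta$ and the current state, may query $R$ adaptively, and returns the distribution of the next state. Any random numbers used to compute that distribution must be part of the state, so that the transition probabilities in the loss can be evaluated. A model has \emph{rollout cost} $T$ if each forward or backward rollout makes at most $T$ queries.

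A \emph{training method with budget $(K,S)$} is a randomized algorithm that makes at most $K$ oracle calls, each a reward query or an independent draw from $\pi$. It then receives $S$ bits of advice, which may be any function of $R$ and of the run so far, and outputs $\theta$. In particular, budget $(0,S)$ covers unlimited training of a fixed architecture with $S$ bits of parameters. All budgets are enforced whatever answers the oracles give.

\paragraph{Easy Rewards.} The Metropolis chain stays put with probability $1/2$. Otherwise it flips a uniformly chosen bit of $x$ and accepts the result $y$ with probability $\min\{1,R(y)/R(x)\}$. For a reversible kernel $H$ with stationary law $\mu$, put $\Dir(f)=\frac12\sum_{x,y}\mu(x)H(x,y)(f(x)-f(y))^2$. The relaxation time $t_{rel}$ is the least $t$ such that $\Var_\mu f\le t\,\Dir(f)$ for all $f$. We call $R$ \emph{easy} if its Metropolis chain has $t_{rel}\le n^5$. Any larger fixed exponent gives the same results.

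We use two standard consequences of the spectral theorem~\citep[Ch.~12]{levin2017}. After $t$ steps a lazy reversible chain is within TV distance $e^{-t/t_{rel}}/\min\mu$ of $\mu$. For a stationary reversible chain, the average of $f$ over $L$ consecutive states has variance at most $2t_{rel}\Var_\mu(f)/L$.

\section{On the Cost of Balance and Certification}

Section~\ref{sec:lower} shows that easy rewards can force a large loss on every affordable GFlowNet (Theorem~\ref{thm:bal-lower}). Section~\ref{sec:upper} gives a construction with matching cost (Theorem~\ref{thm:bal-upper}). Section~\ref{sec:cert} then drops the requirement of balance and finds the cost of the best possible certificate (Theorems~\ref{thm:cert-lower} and~\ref{thm:cert-upper}). All proofs are in Appendix~\ref{app:proofs}.

\subsection{Easy Rewards Can Force Loss Explosion}
\label{sec:lower}

\begin{remark}[Sampling an easy reward]
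\label{rem:easy}
Unroll $n^8$ Metropolis steps from $0^n$, using (time, position) as the state. This forward policy needs no training and makes $O(n^9)$ queries. Since $\min\pi\ge2^{-3n^2}$, its TV error is at most $2^{-n^2}$ on every easy reward.
\end{remark}

Small loss asks for more than this, because it requires the two trajectory laws to overlap.

\begin{proposition}[Small loss forces overlap]
\label{prop:overlap}
For every $Z>0$ and $c\ge0$,
\[
\min\big\{P_F(\LTB\le c^2),\ \hat\pi(\LTB\le c^2)\big\}\le e^c\,\Ov .
\]
\end{proposition}

\begin{theorem}[Lower bound for balance]
\label{thm:bal-lower}
For all integers $K,S\ge0$ and $T\ge1$ there is a distribution over easy rewards, all with the same $Z^*$, with the following property. Every training method with budget $(K,S)$ that returns a GFlowNet of rollout cost $T$ satisfies
\begin{equation}
\label{eq:main}
\E[\Ov]\le Cn^7\sqrt{\frac{\big(K+(S+1)T\big)\,T^2}{2^n}} .
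\end{equation}
\end{theorem}

The hard reward is concentrated on a randomly embedded copy of a smaller cube. A forward rollout can reach a point of this cube only by walking there from the part that the parameters describe, and its trajectory records the walk. A matching backward policy would have to find such a walk from a fresh target sample, which is unlikely. Much of the proof is devoted to measuring how large a part of the cube the parameters can describe.

\begin{corollary}[Loss explosion]
\label{cor:explosion}
Fix $\eta>0$, let $n$ be large, and suppose $(K+(S+1)T)T^2\le2^{(1-\eta)n}$. In the setting of Theorem~\ref{thm:bal-lower}, with probability at least $1-2^{-\eta n/8}$ we have $\Ov\le2^{-\eta n/4}$. On this event, for every $Z$, one of the laws $P_F$ and $\hat\pi$ gives probability at least $1-2^{-\eta n/8}$ to
\[
\LTB(\tau)>(\eta n/12)^2 .
\]
\end{corollary}

The certificates of \citet[Theorems~3.6 and~3.11]{lei2026}, with or without reference flow, are proved by bounding $\TV(P_F,\hat\pi)$. With their stated confidence they are therefore at least $1-\Ov$, which is exponentially close to $1$ here. Detailed balance and flow matching residuals sum along a trajectory to the TB residual of the induced policies, so they too have a sum of magnitude $\Omega(n)$ on these trajectories.

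\subsection{An Optimal Balanced GFlowNet}
\label{sec:upper}

\begin{theorem}[Upper bound for balance]
\label{thm:bal-upper}
Let $2^{n/3}\le K\le2^n$ and $\varepsilon,\delta\in(0,1)$. There is a training method that makes $K\cdot\poly(n/(\varepsilon\delta))$ reward queries, uses no target samples and no advice, and returns a GFlowNet of rollout cost
\[
\sqrt{2^n/K}\cdot\poly(n/(\varepsilon\delta)).
\]
On every easy reward, with probability at least $1-\delta$, this model satisfies
\[
P_F(\LTB\le\varepsilon^2)\ge1-\delta\quad\text{and}\quad\hat\pi(\LTB\le\varepsilon^2)\ge1-\delta .
\]
\end{theorem}

By Proposition~\ref{prop:overlap}, any model with this guarantee has $\Ov\ge e^{-\varepsilon}(1-\delta)$. For $\delta\le1/2$ and $S=0$, Theorem~\ref{thm:bal-lower} then requires $(K+T)T^2\ge2^n/\poly(n)$. So the rollout cost is optimal for every $K$ in the stated range, and the optimal total $K+T$ is $2^{n/3}$.

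The construction uses a buffer $\X_{sub}\subseteq\X$ together with a uniform reference flow:
\begin{equation}
\label{eq:nu}
\nu(x)=R(x)\mathbf 1\{x\in\X_{sub}\}+Z/2^n .
\end{equation}
The total mass $V$ of $\nu$ is known. Both policies simulate one reversible chain that moves between $\nu$ and $R$. If the chain spends $N_0$ steps on $\nu$ and $N_1$ on $R$, the TB ratio is exactly $ZN_0/(VN_1)$, which concentrates near $Z/Z^*$.

\subsection{The Optimal Certificate Does Not Use Balance}
\label{sec:cert}

Theorem~\ref{thm:bal-lower} leaves open whether some other certificate could recognize an accurate sampler cheaply. We now allow any certificate.

\begin{definition}[Certifying procedure]
A \emph{$(J,Q)$-procedure} first trains a forward policy, using reward queries and at most $J$ target samples. It then freezes the policy, makes further reward queries, draws further target samples, and outputs a number $\B\in[0,1]$. The two stages and one forward rollout together make at most $Q$ oracle calls. The procedure is \emph{valid at level $\alpha$} if
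\[
\Pr\big[\TV(P_T,\pi)>\B\big]\le\alpha
\]
for every reward, easy or not. The probability is over both stages.
\end{definition}

Validity for every reward is what distinguishes a certificate from an assumption about mixing. The global certificates of \citet{lei2026}, applied to fresh trajectories, have this property.

\begin{theorem}[Lower bound for all certificates]
\label{thm:cert-lower}
For all $J\ge0$ and $Q\ge1$ there is a distribution over easy rewards on which every $(J,Q)$-procedure that is valid at level $\alpha$ satisfies
\[
\E[\B]\ge1-\alpha-Cn^6\Big(\frac{(J+1)\,Q^3}{2^n}\Big)^{1/3}.
\]
This holds even if the procedure is given $Z^*$.
\end{theorem}

\begin{theorem}[Optimal certificate]
\label{thm:cert-upper}
Let $1\le h\le2^{n/4}$ and $\varepsilon,\alpha\in(0,1)$. There is a $(J,Q)$-procedure with
\[
J=h\cdot\poly(n/(\varepsilon\alpha)),\qquad Q=(2^n/h)^{1/3}\cdot\poly(n/(\varepsilon\alpha))
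\]
that is valid at level $\alpha$ and, on every easy reward, outputs $\B=\varepsilon$ with probability at least $1-\alpha$. It is not given $Z^*$.
\end{theorem}

The two theorems match for every $h$. Since we may always take $J\le Q$, the least possible $Q$ is $2^{n/4}$ up to polynomial factors, attained at $h=2^{n/4}$.

The sampler in Theorem~\ref{thm:cert-upper} runs the Metropolis chain from one of $J$ stored target samples. The certificate does not verify that the chain has mixed. It verifies only that a typical run spreads over a fraction of the target well above $1/J$, which suffices for the $J$ runs to cover the target together. This weaker property can be checked from repeated outputs at lower cost.

\subsection{Implications for GFlowNet Training}

First, a vacuous certificate need not reflect poor optimization. On the rewards of Theorem~\ref{thm:bal-lower}, the policy of Remark~\ref{rem:easy} is essentially exact, yet no backward policy of polynomial size and cost balances it. Second, latent states, which \citet{lei2026} suggest as another route to stability, cannot remove this obstruction, because the DAG in Theorem~\ref{thm:bal-lower} is arbitrary. Third, a buffer can support global balance in addition to a subgraph certificate. Given an accurate $Z$, the proof of Theorem~\ref{thm:bal-upper} turns any buffer into a balanced model with rollout cost $O\big(n\,t_{rel}/(\varepsilon^2\delta\,\pi(\X_{sub}))\big)$.

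\section{Related Work}

\paragraph{Guarantees for GFlowNets.} \citet{silva2025} relate flow imbalance to TV error. The closest work is \citet{lei2026}, from which we take the question, the forward and backward sampling model, and the ideas of a buffer and a reference flow. Their example of large loss at small TV error concerns one model, which further training can repair. Later, \citet{hu2026} bounded symmetric KL divergence by expected balance loss under coverage, and \citet{brunswic2026} derived TV certificates from stable flow losses. Earlier forward and backward diagnostics include BDMC~\citep{grosse2015} and AIDE~\citep{aide2017}. These certificates say what follows from a small loss. We determine the query cost of attaining one.

\paragraph{Limits of Sampler Diagnostics.} Without target samples, an unseen mode obstructs certification; \citet{kurennoy2026} give a recent formulation. Our lower bounds allow exact target samples. \citet{bbm2011} prove complexity-theoretic hardness of diagnosing convergence. Collision tests for mixing, and the square-root lower bound that compares one expander with several, go back to \citet{gr2000,gr2002} and \citet{batu2000}. Theorems~\ref{thm:cert-lower} and~\ref{thm:cert-upper} use these ideas in a setting where the procedure also designs the sampler. The covering step of Theorem~\ref{thm:cert-upper} is the soft-covering argument of information theory~\citep{han1993}.

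\paragraph{Sampling, Counting and Inversion.} \citet{wee2004} gives oracles relative to which samplable sources cannot be compressed, and \citet{ishai2010} give cryptographic evidence that some samplable distributions have no invertible sampler. These are qualitative precursors of Theorem~\ref{thm:bal-lower}. They do not treat local Markov chains or give a matching trade-off. A cube-root law for estimating a sum from uniform and weighted samples is due to \citet{motwani2007}, with optimal dependence on accuracy by \citet{beretta2022}. We use the latter estimator and their shared division into heavy and light points. Their lower bounds do not imply ours, where $Z^*$ is known.

\paragraph{Techniques.} Our hidden cube is a version of the generic group of \citet{shoup1997}, whose behavior under preprocessing was analyzed in~\citep{cgk2018,cdg2018}. We handle advice by presampling~\citep{unruh2007,cdgs2018}, using the dense decomposition of \citet{goos2016}. One reward query here depends on every label of the hidden cube, so presampling does not apply directly. Lemma~\ref{lem:sim} and the hint lists in Appendix~\ref{app:bal-lower} address this without loss in the exponent. The chain in Theorem~\ref{thm:bal-upper} is a form of simulated tempering~\citep{marinari1992}. Extending a reversible path in both directions from a random position follows \citet{besag1989} and \citet{neal2005}.

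\section{Conclusion and Discussion}

For rapidly mixing rewards we determined, up to polynomial factors, the query cost of balance and of certified sampling. Both are exponential, and their exponents differ. The results are worst-case. The hard rewards are random and have large jumps between neighboring points, so they do not explain any particular benchmark. The upper bounds identify the exponents and are not proposed as practical algorithms. Theorem~\ref{thm:bal-lower} requires $(S+1)T^3\ge2^n/\poly(n)$ after unlimited training, and we do not know whether this dependence on model size is optimal. It also remains to identify which structure in a reward, beyond rapid mixing, makes certification cheap.

\appendix

\section{Notation}
\label{app:notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Definition\\
\midrule
$\pi,\ \hat\pi$ & Target law on $\X$, and backward law on trajectories.\\
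$Z^*,\ Z$ & True and model partition functions.\\
$\Ov$ & Overlap of $P_F$ and $\hat\pi$.\\
$K,\ S,\ T$ & Training calls, advice bits, and rollout cost.\\
$J,\ Q,\ \B$ & Target samples in training, total calls, and the reported bound.\\
$k,\ \sigma,\ \phi$ & Dimension, labels, and route points of the hidden cube.\\
$U,\ p$ & Known vertices, and the surprise bound $5n^32^{k-n}$.\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of Propositions and Theorems}
\label{app:proofs}

\subsection{Proposition~\ref{prop:overlap}}

\begin{proof}
If $\LTB(\tau)\le c^2$, then $e^{-c}\le ZP_F(\tau)/(Z^*\hat\pi(\tau))\le e^c$. When $Z\ge Z^*$ this gives $P_F(\tau)\le e^c\min\{P_F(\tau),\hat\pi(\tau)\}$. When $Z\le Z^*$ it gives the same bound for $\hat\pi(\tau)$. Sum over these trajectories.
\end{proof}

\subsection{Hidden-Cube Rewards}

Fix $1\le k\le n$ and vectors $v_1,\dots,v_k\in\mathbb F_2^k$. Each \emph{vertex} $a\in\mathbb F_2^k$ has a \emph{label} $\sigma(a)\in\X$. We set $\sigma(0)=0^n$ and draw all other labels independently and uniformly. The \emph{arc} $(a,i)$ has tail $a$ and head $a+v_i$, and these two ends are \emph{neighbors}. Its \emph{route} consists of the points
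\[
\phi(a,i,j)=\big(\text{first $j$ bits of }\sigma(a+v_i),\ \text{last $n-j$ bits of }\sigma(a)\big),\qquad 0\le j\le n .
\]
With $|x|$ the Hamming weight, define
\begin{equation}
\label{eq:reward}
R(x)=n^{-|x|}+\#\{(a,i,j):\phi(a,i,j)=x\}.
\end{equation}
This is a reward, and $Z^*=(1+1/n)^n+k(n+1)2^k$ does not depend on $\sigma$ or on the $v_i$. A target sample can be generated with randomness independent of $\sigma$, as follows. With probability $(1+1/n)^n/Z^*\le2^{-k}$, draw a \emph{background} point with probability proportional to $n^{-|x|}$. Otherwise draw a uniform triple $(a,i,j)$ and return $\phi(a,i,j)$.

\begin{lemma}[Rapid mixing]
\label{lem:mix}
If $v_1,\dots,v_k$ is the standard basis, then \eqref{eq:reward} is easy for every $\sigma$.
\end{lemma}

\begin{proof}
For $f:\X\to\mathbb R$ let
\[
\Dir_0=\sum_{\{x,y\}}\min\{n^{-|x|},n^{-|y|}\}(f(x)-f(y))^2,\qquad
\Dir_1=\sum_{a,i}\sum_{j=1}^n\big(f(\phi(a,i,j))-f(\phi(a,i,j-1))\big)^2,
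\]
where $\{x,y\}$ ranges over pairs at Hamming distance one. A route crosses such a pair at most once, and if it does, it contributes at least $1$ to both $R(x)$ and $R(y)$. Hence
\[
\Dir_0+\Dir_1\le\sum_{\{x,y\}}\min\{R(x),R(y)\}(f(x)-f(y))^2=2nZ^*\Dir(f).
\]
Let $g=f\circ\sigma$, with mean $\bar g$ over the vertices. The Poincar\'e inequality of the cube and Cauchy--Schwarz along each route give
\[
\sum_a(g(a)-\bar g)^2\le\frac14\sum_{a,i}(g(a)-g(a+v_i))^2\le\frac n4\Dir_1,\qquad
\sum_{a,i,j}(f(\phi(a,i,j))-g(a))^2\le n(n+1)\Dir_1 .
\]
So $\sum_{a,i,j}(f(\phi(a,i,j))-\bar g)^2=O(n^3)\Dir_1$.

Next join each $x$ to $0^n$ by repeatedly clearing its leftmost $1$. The paths through $y\ne0^n$ start at points obtained by adding ones to the left of the leftmost $1$ of $y$. These points have total background weight at most $e\,n^{-|y|}$, and the edge leaving $y$ has weight $n^{-|y|}$ in $\Dir_0$. Thus $\sum_xn^{-|x|}(f(x)-f(0^n))^2\le en\Dir_0$. Also $(f(0^n)-\bar g)^2\le n\Dir_1/4$, since $f(0^n)=g(0)$. Altogether,
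\[
Z^*\Var_\pi f\le\sum_xR(x)(f(x)-\bar g)^2\le O(n^3)(\Dir_0+\Dir_1)\le O(n^4)Z^*\Dir(f).\qedhere
\]
\end{proof}

\paragraph{A local simulation.} We now answer reward queries while reading only a few labels. Call the labels of a set of vertices \emph{regular} if each $k$-bit string is a prefix of at most $2n$ of them and a suffix of at most $2n$ of them. The whole of $\sigma$ is regular except with probability at most $2^{k+1}/(2n)!\le2^{-n}$.

The simulation keeps a set $U\ni0$ of vertices whose labels it has read. It halts as soon as these labels are not regular. To produce a target sample from a triple, it adds both ends of the arc to $U$. It answers a query $x$ in two steps.
\begin{enumerate}
\item \emph{Opening.} For each vertex that is in $U$ before this step and whose label agrees with $x$ on the first $k$ bits or on the last $k$ bits, add all its neighbors to $U$.
\item Return \eqref{eq:reward}, counting only arcs with both ends in $U$.
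\end{enumerate}
By regularity, each call adds at most $4n^2$ vertices.

A triple $(a,i,j)$ uses $j$ bits of the label of its head and $n-j$ bits of the label of its tail. Call it \emph{hidden} if neither end is in $U$, or if exactly one end is in $U$ and fewer than $k$ bits of that end are used. A query $x$ is a \emph{surprise} if, before the opening, some hidden triple has $\phi(a,i,j)=x$.

\begin{lemma}[Surprises are rare]
\label{lem:sim}
If $x$ is not a surprise, then after the opening every arc whose route contains $x$ has both ends in $U$, so the answer is $R(x)$. If the labels in $U$ are fixed and regular and the others are independent and uniform, then the expected number of hidden triples with $\phi(a,i,j)=x$ is at most $p:=5n^32^{k-n}$.
\end{lemma}

\begin{proof}
Let $\phi(a,i,j)=x$ for a triple that is not hidden. Either both ends are in $U$, or one end is in $U$ and agrees with $x$ on the first or last $k$ bits. In the second case the opening adds the other end.

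Triples with neither end in $U$ contribute at most $k(n+1)2^k\cdot2^{-n}$ to the expectation. For $j<k$, at most $2n2^{k-j}$ vertices of $U$ agree with $x$ on the first $j$ bits. Each is the head of $k$ arcs, and a tail outside $U$ matches the remaining bits with probability $2^{j-n}$. Summing over $j<k$ gives $2nk^22^{k-n}$. Triples with only the tail in $U$ contribute at most the same amount. The total is at most $p$.
\end{proof}

\subsection{Theorem~\ref{thm:bal-lower} and Corollary~\ref{cor:explosion}}
\label{app:bal-lower}

\begin{proof}[Proof of Theorem~\ref{thm:bal-lower}]
Put $D=K+(S+1)T$. We may assume $n^7T\sqrt{D/2^n}<1$. Use \eqref{eq:reward} with the standard basis and $k=\lceil\frac12\log_2(2^nD)\rceil$. Then $k\le n$, $K\le2^n$ and $Tp\le10n^{-4}$. By Lemma~\ref{lem:mix} the reward is easy. Fix all randomness of training, including the triples and background points behind its target samples. The labels are independent of these choices.

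\paragraph{Step 1: Training is determined by few labels and a short hint list.}
Run training in the simulation from $U=\{0\}$, with one change. On a query $x$, as long as some hidden triple has $\phi(a,i,j)=x$, take the first such triple, add its ends to $U$, and record the \emph{hint} (query index, triple). Then perform the opening. For regular $\sigma$ every answer is correct, by Lemma~\ref{lem:sim}.

Any fixed list $\lambda$ of hints also defines a simulation, in which the listed ends are added at the listed queries. This simulation is a decision tree in the labels. Let $E_\lambda$ be the event that it reaches every hint of $\lambda$ and that, at that moment, the listed triple is hidden and its point equals the query. The event $E_\lambda$ is determined by the labels read up to the last hint. At any later node the unread labels are independent and uniform. So Lemma~\ref{lem:sim} gives, for each possible next query index $t$,
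\[
\sum_{(a,i,j)}\Pr\big[E_{\lambda,(t,(a,i,j))}\big]\le p\Pr[E_\lambda].
\]
Let $s=\lceil4eKp\rceil+n$. There are at most $\binom{K+s}{s}$ nondecreasing sequences of $s$ query indices. Hence the probability that $\sigma$ is regular and training records at least $s$ hints is at most
\[
\binom{K+s}{s}p^s\le\Big(\frac{eKp}{s}+ep\Big)^s\le2^{-s}\le2^{-n}.
\]
Discard these $\sigma$ and the irregular ones. For the rest, the pair (hint list, advice) takes at most $2^A$ values, where $A=3ns+S$. Group the remaining $\sigma$ into \emph{cells} according to this pair and the leaf reached in its decision tree. On each cell $\theta$ is constant. Each leaf fixes at most $1+4n^2K+2s$ labels.

\paragraph{Step 2: Cells split into nearly uniform pieces.}
Let $w=13n^2T$. Take a cell, with leaf $\Lambda$, and let $\mathcal C$ be the part of the cell not yet removed. While $\Pr[\mathcal C\mid\Lambda]\ge2^{-A-n}$, choose an inclusion-maximal set $Y$ of vertices not fixed by $\Lambda$ for which some assignment $y$ satisfies
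\[
\Pr[\sigma_Y=y\mid\mathcal C]\ge2^{(1/w-n)|Y|}.
\]
The empty set qualifies, so $Y$ exists. Remove the \emph{piece} $\mathcal C\cap\{\sigma_Y=y\}$. The left side is at most $2^{A+n}2^{-n|Y|}$, so $|Y|\le w(A+n)$. By maximality, an assignment to $r$ further labels has probability at most $2^{(1/w-n)r}$ given the piece. For each of the $2^A$ pairs the leaves are disjoint, so the parts never removed have total probability at most $2^{-n}$.

Thus, outside an event of probability $3\cdot2^{-n}$, $\sigma$ lies in a piece with three properties.
\begin{enumerate}
\item[(a)] All $\sigma$ in the piece are regular and give the same $\theta$.
\item[(b)] The labels of a set $I\ni0$ are fixed, where $|I|\le1+4n^2K+2s+w(A+n)=O(n^4D)$. Here we used $Tp\le1$.
\item[(c)] Given the piece, each assignment to at most $w$ labels outside $I$ has at most twice its probability under the \emph{reference law}. This law fixes the same labels on $I$ and makes all others independent and uniform.
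\end{enumerate}
Condition on one piece.

\paragraph{Step 3: Forward trajectories reach their endpoints from $I$.}
For a trajectory $\tau$ ending at $x$, evaluate the forward policy at its successive states, using the true reward. List the first $T$ queries made, followed by $x$. This \emph{replay list} is a function of $\tau$ and $\sigma$, because the policy procedure is deterministic. Let $U(\tau)$ be the set obtained from $I$ by performing the openings for this list in order. Define
\[
\mathcal T_0=\{\tau:\text{every arc whose route contains the endpoint of $\tau$ has both ends in }U(\tau)\}.
\]
For every $\sigma$ we have $\Ov\le P_F(\mathcal T_0^c)+\hat\pi(\mathcal T_0)$.

Simulate a forward rollout from $U=I$ and then query its endpoint. If there is no surprise, the rollout agrees with the true one and lies in $\mathcal T_0$, by Lemma~\ref{lem:sim}. Fix the coins of the rollout. The event of a surprise is covered by partial assignments. Each consists of the labels read before some query, together with values for the unread ends of a hidden triple that place its point at that query. Each involves at most $w$ labels outside $I$. By Lemma~\ref{lem:sim}, their reference probabilities sum to at most $(T+1)p$. Property (c) gives
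\[
\E[P_F(\mathcal T_0^c)]\le2(T+1)p .
\]

\paragraph{Step 4: Backward trajectories do not.}
Except with probability $2^{-k}$, a fresh target sample is $x=\phi(z,i,j)$ for a uniform triple. Start the simulation from $U=U_0\cup U_1$, where $U_0=I$ and $U_1=\{z,z+v_i\}$. Run the backward policy from $x$ to obtain $\tau$, and then make the queries of the replay list of $\tau$. When a vertex of $U_b$ is opened, put its neighbors in $U_b$. There are at most $2T+1$ queries, and $4n^2(2T+1)+4\le w$. As in Step 3, a surprise has probability at most $2(2T+1)p$.

Say that \emph{contact} occurs if some vertex of $U_1$ equals or neighbors a vertex of $U_0$. Suppose there is no surprise. Then all answers are correct, and $U(\tau)\subseteq U_0$ at the end, because opening is monotone in the known set. If also $\tau\in\mathcal T_0$, then $z\in U(\tau)\subseteq U_0$, so contact occurs.

To bound contact under the reference law, consider a second simulation. It stores each vertex $z+u$ of $U_1$ as a formal offset $u$, gives the offsets their own independent uniform labels, and ignores arcs between $U_0$ and $U_1$. This simulation does not depend on $z$. The vertices added by an opening are determined by labels read earlier. So the two simulations can be coupled to add the same vertices up to and including the first contact. Contact therefore implies
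\[
z\in\big\{a+u+v:\ a\in U_0,\ u\text{ a stored offset},\ v\in\{0,v_1,\dots,v_k\}\big\}
\]
for the final sets of the second simulation. This has probability at most $(k+1)(|I|+w)w2^{-k}$. For a fixed triple and fixed coins, contact in the first simulation is decided by reading at most $w$ labels outside $I$. By (c), its probability on the piece is at most twice its reference probability.

\paragraph{Step 5: Conclusion.} Averaging over the pieces and the training randomness,
\[
\E[\Ov]\le3\cdot2^{-n}+2^{-k}+(6T+4)p+O(n^7TD2^{-k})=O\big(n^3T2^{k-n}+n^7TD2^{-k}\big).
\]
Since $\sqrt{2^nD}\le2^k\le2\sqrt{2^nD}$, this is \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explosion}]
We have $\E[\Ov]\le Cn^72^{-\eta n/2}$, so Markov's inequality gives the first claim. For the second, apply Proposition~\ref{prop:overlap} with $e^c=2^{\eta n/8}$, and note that $c\ge\eta n/12$.
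\end{proof}

\subsection{Theorem~\ref{thm:bal-upper}}

We use the following result of \citet{beretta2022}. Suppose a weighted set has known size $M$, and one can draw elements, together with their weights, both uniformly and in proportion to weight. Then $O(M^{1/3}\varepsilon^{-4/3})$ draws in expectation estimate the total weight within a factor $1\pm\varepsilon$ with probability at least $2/3$. Cutting off long runs and taking a median makes the number of draws bounded and the failure probability $\delta$, at a cost of a factor $O(\log(2/\delta))$.

\begin{proof}
\textbf{Step 1: Training.} We describe training with exact target samples and implement them by independent Metropolis runs. Runs of length $\poly(n/(\varepsilon\delta))$ change the joint law of all samples by at most $\delta/3$ in TV.

Compute $Z$ with $|Z/Z^*-1|\le\varepsilon/4$, failing with probability at most $\delta/3$. Let $\X_{sub}$ be the set of points seen in $C(K+\log(3/\delta))$ target samples, and store their rewards. Define $\nu$ by \eqref{eq:nu}, and put
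\[
V=\sum_x\nu(x)\in[Z^*/2,\,5Z^*/2],\qquad m=\sum_x\min\{\nu(x),R(x)\}.
\]
We claim that, except with a further probability $\delta/3$,
\begin{equation}
\label{eq:m}
m\ge\tfrac14Z^*\sqrt{K/2^n}.
\end{equation}
Call $x$ light if $\pi(x)\le(K2^n)^{-1/2}$, and heavy otherwise. A light point has $\nu(x)\ge Z^*/2^{n+1}\ge\frac12\sqrt{K/2^n}\,R(x)$. This proves \eqref{eq:m} if the light points have mass at least $1/2$. Otherwise, as long as $\pi(\X_{sub})<1/4$, each sample is a new heavy point with probability at least $1/4$. By a Chernoff bound, with probability at least $1-\delta/3$ the final buffer has mass at least $1/4$ or contains at least $K$ heavy points. In the latter case its mass is at least $\sqrt{K/2^n}$. Since $m\ge Z^*\pi(\X_{sub})$, the claim follows.

\paragraph{Step 2: A two-layer chain.} On $\X\times\{0,1\}$ define weights $\mu(x,0)=\nu(x)$ and $\mu(x,1)=R(x)$. With probability $1/2$, the kernel $\Gamma$ moves within the current layer: it draws afresh from $\nu/V$ in layer $0$, and takes a Metropolis step in layer $1$. Otherwise it proposes to change layer while keeping $x$, and accepts by the Metropolis rule for $\mu$. This kernel is reversible for $\mu$, and each of its rows is computed with at most $n+1$ queries.

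Let $f$ have restrictions $f_0,f_1$ to the two layers, with means $\bar f_0,\bar f_1$ under $\nu/V$ and $\pi$. Put
\[
\Phi=V\Var_{\nu/V}f_0+Z^*\Var_\pi f_1+\sum_x\min\{\nu(x),R(x)\}(f_0(x)-f_1(x))^2 .
\]
The quantity $2(V+Z^*)\Dir_\Gamma(f)$ equals $\Phi$ with $\Var_\pi f_1$ replaced by the Metropolis form $\Dir(f_1)$. So $\Phi\le2n^5(V+Z^*)\Dir_\Gamma(f)$. Now write $\bar f_0-\bar f_1$ as the sum of $\bar f_0-f_0(x)$, $f_0(x)-f_1(x)$ and $f_1(x)-\bar f_1$. Squaring and summing with weights $\min\{\nu,R\}$ gives $m(\bar f_0-\bar f_1)^2\le3\Phi$. By the law of total variance,
\[
(V+Z^*)\Var f\le\Phi+Z^*(\bar f_0-\bar f_1)^2\le4(Z^*/m)\Phi .
\]
Hence $\Gamma$ has relaxation time at most $8n^5Z^*/m\le t^+:=32n^5\sqrt{2^n/K}$. Set $L=\lceil800t^+/(\varepsilon^2\delta)\rceil$.

\paragraph{Step 3: The policies.} A \emph{record} is a sequence $Y=(Y_1,\dots,Y_L)$ of two-layer states with two marked positions $u,v$. Its endpoint $x$ is the $\X$-coordinate of $Y_v$. Let $N_b$ be the number of positions in layer $b$. We define two programs that generate records.
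\begin{itemize}
\item \emph{Forward.} Choose $u$ uniformly and draw $Y_u$ from $\nu/V$ in layer $0$. Run $\Gamma$ from position $u$ up to $L$, and independently down to $1$. Choose $v$ uniformly among the positions in layer $1$, or set $v=u$ if there are none.
\item \emph{Backward from $x$.} Choose $v$ uniformly and set $Y_v=(x,1)$. Run $\Gamma$ in both directions. Choose $u$ uniformly among the positions in layer $0$, or set $u=v$ if there are none.
\end{itemize}
The partial executions of the forward program form a tree directed away from $s_0$. For each $x$, the partial executions of the backward program form a tree, which we direct toward $x$. Include choices of probability zero, so that each record is a leaf of the forward tree and of exactly one backward tree. Identifying these leaves gives a DAG whose trajectories correspond to records. The two programs define $P_F$ on the forward tree and $P_B$ on the backward trees. All other moves are forced. The rollout cost is at most $(n+1)L$.

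Let $W(Y)=\mu(Y_1)\prod_{t<L}\Gamma(Y_t,Y_{t+1})$. If $Y_u$ is in layer $0$ and $Y_v$ is in layer $1$, reversibility gives
\[
P_F(\tau)=\frac{W(Y)}{LVN_1},\qquad R(x)P_B(\tau\mid x)=\frac{W(Y)}{LN_0},\qquad
\LTB(\tau)=\Big(\log\frac{ZN_0}{VN_1}\Big)^2 .
\]

\paragraph{Step 4: Concentration.} Let $\rho=V/(V+Z^*)\in[1/4,3/4]$. The law of $Y$ is $W(Y)N_0/(LV)$ under $P_F$, and $W(Y)N_1/(LZ^*)$ under $\hat\pi$. Both are at most four times the stationary law $W(Y)/(V+Z^*)$. Under the stationary law, $N_0/L$ has mean $\rho$ and variance at most $t^+/(2L)$. So under either trajectory law,
\[
\Pr\big[|N_0/L-\rho|>\varepsilon/20\big]\le\frac{800t^+}{L\varepsilon^2}\le\delta .
\]
Outside this event both layers are visited, so the formula of Step 3 applies. The derivative of $\log\frac r{1-r}$ is at most $25/4$ on $[1/5,4/5]$. Therefore
\[
\Big|\log\frac{ZN_0}{VN_1}\Big|\le\Big|\log\frac Z{Z^*}\Big|+\Big|\log\frac{N_0}{N_1}-\log\frac\rho{1-\rho}\Big|\le\frac\varepsilon3+\frac{5\varepsilon}{16}<\varepsilon .\qedhere
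\]
\end{proof}

\subsection{Theorem~\ref{thm:cert-lower}}

\begin{proof}
Let $\gamma=((J+1)Q^3/2^n)^{1/3}$. We may assume $\gamma<n^{-6}$. Set $r=\lceil\log_2((J+1)/\gamma)\rceil$ and $k=\lceil\log_2(\gamma2^n/Q)\rceil$. Then
\[
(J+1)2^{-r}\le\gamma,\qquad Q2^{k-n}\le2\gamma,\qquad Q^22^{r-k}\le2\gamma ,
\]
and in particular $1\le r<k\le n$ and $2^{-k}\le\gamma$. We compare two versions of \eqref{eq:reward}, which have the same $Z^*$. In the \emph{connected} version the $v_i$ are the standard basis, so the reward is easy. In the \emph{split} version the $v_i$ are independent and uniform in a fixed subspace $G$ of dimension $k-r$. Let $z_0=0$, and let $z_c$ be the uniform vertex used for the $c$-th target sample. We draw $z_c$ even when that sample is a background point.

\paragraph{Step 1: The split version defeats the sampler.} Every arc lies in one of the $2^r$ cosets of $G$. Let $\Omega$ be the set of points that lie on no route outside the cosets $z_0+G,\dots,z_J+G$. A target sample can lie in $\Omega$ only if it is a background point or its triple belongs to these cosets. Thus $\pi(\Omega)\le2^{-k}+(J+1)2^{-r}\le2\gamma$.

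Simulate the training stage, one rollout, and a query at its endpoint. The set $U$ stays within these cosets. By Lemma~\ref{lem:sim}, the endpoint lies in $\Omega$ unless $\sigma$ is irregular or a surprise occurs. Hence
\[
\E[1-\TV(P_T,\pi)]\le\E[P_T(\Omega^c)+\pi(\Omega)]\le2^{-n}+(Q+1)p+2\gamma=O(n^3\gamma).
\]
By validity, $\E[\B]\ge1-\alpha-O(n^3\gamma)$ in the split version.

\paragraph{Step 2: The versions look alike.} In either version, the simulation of the two stages agrees with the true run except with probability $2^{-n}+Qp$. Now run the simulation on formal vertices $(c,u)$, with $c\in\{0,\dots,Q\}$ and $u\in\mathbb F_2^k$. The $i$-th arc from $(c,u)$ leads to $(c,u+e_i)$, where $e_i$ is the standard basis vector. The root is $(0,0)$, and the $c$-th target sample uses an arc with tail $(c,0)$. All labels other than that of the root are independent and uniform. This formal run does not depend on the $z_c$, on the $v_i$, or on the version.

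Let $U^+$ consist of its known vertices and their neighbors, so $|U^+|=O(n^3Q)$. Map $(c,u)$ to the real vertex $z_c+\sum_iu_iv_i$. If this map is injective on $U^+$, it gives distinct known vertices distinct images and creates no new arcs between them. We can therefore couple the formal and real simulations to agree whenever it is injective. Two formal vertices with different $c$ have the same image with probability $2^{-k}$. Two distinct vertices with the same $c$ do so with probability $0$ in the connected version and $2^{r-k}$ in the split version. So injectivity fails with probability $O(n^6Q^22^{r-k})=O(n^6\gamma)$.

The laws of $\B$ in the two versions are thus within TV distance $O(n^6\gamma)$. Together with Step 1, this proves the bound for the connected version.
\end{proof}

\subsection{Theorem~\ref{thm:cert-upper}}

\begin{proof}
Partition $\X$ into the $d=2n^2+1$ \emph{bands} $\X_\ell=\{x:2^\ell\le R(x)<2^{\ell+1}\}$, $|\ell|\le n^2$. Set
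\begin{gather*}
\delta=\frac{\varepsilon\alpha}8,\qquad q=\big\lceil(2^n/h)^{1/3}\big\rceil,\qquad q'=\Big\lceil q\log\frac d\delta\Big\rceil,\qquad m=\Big\lceil\frac1\delta\log\frac1\delta\Big\rceil,\\
\Lambda=\Big\lceil\frac{mdn}\delta\Big\rceil,\qquad\kappa=\frac{64\Lambda d^2h}{\delta^5},\qquad J=\Big\lceil\frac\kappa{\delta^2}\Big\rceil .
\end{gather*}
Let $H$ be the kernel of $\poly(n/\delta)$ Metropolis steps, enough that $\TV(H(b,\cdot),\pi)\le\delta/(4mq)$ for all $b$ on easy rewards. For every reward, $\pi H=\pi$.

\paragraph{The procedure.} In training, query $q'$ uniform points and call a band \emph{seen} if it contains one of them. Store $J$ target samples $b_1,\dots,b_J$.

The sampler chooses a stored sample $b$ uniformly and draws $y\sim H(b,\cdot)$. If the band $\X_\ell$ of $y$ is unseen, it outputs $y$. Otherwise it resamples from $\pi(\cdot\mid\X_\ell)$ by rejection: it proposes a uniform $x$ and accepts with probability $\mathbf1\{x\in\X_\ell\}R(x)/2^{\ell+1}$. After $\lceil2dq'\delta^{-1}\log(1/\delta)\rceil$ failures it outputs $y$. Taking the history of its choices as the state makes this a forward policy.

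To certify, draw $m$ fresh target samples. For each such $b$ and each power of two $u\le2q$, draw one block of $u$ independent points from $H(b,\cdot)$, and $\Lambda$ blocks of $u$ target samples. A block \emph{collides in} a band if it contains some point of that band twice. Reject if, for some $b$, $u$ and band, the first block collides in the band and none of the other $\Lambda$ blocks does. Output $\B=1$ after a rejection, and $\B=\varepsilon$ otherwise. Since $h\le q$, the total number of calls is $q\cdot\poly(n/\delta)$.

\paragraph{Step 1: Easy rewards are accepted.} At most $4mq$ points are drawn from $H$. Replacing them by target samples changes the law of the test by at most $\delta$. The $\Lambda+1$ blocks are then exchangeable, so each choice of $b$, $u$ and band causes a rejection with probability at most $1/(\Lambda+1)$. There are at most $mnd$ choices. The test therefore rejects with probability at most $2\delta\le\alpha$.

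\medskip
It remains to prove validity, so let $R$ be any reward. By a union bound, with probability at least $1-2\delta$ every unseen band has at most $2^n/q$ points and every seen band has at least $2^n\delta/(dq')$ points. Condition on a classification of the bands with these properties. The rejection sampler then fails with probability at most $\delta$. Call $y$ \emph{crowded for} $b$ if
\[
y\text{ lies in an unseen band},\qquad\pi(y)\ge\frac{\delta q}{d2^n},\qquad H(b,y)>\kappa\pi(y).
\]
Let $\beta(b)$ be the $H(b,\cdot)$-mass of these points, and let $\bar\beta=\E_{b\sim\pi}\beta(b)$. This number does not depend on the stored samples or on the test.

\paragraph{Step 2: If $\bar\beta\le2\delta$, the sampler is accurate.} Let $H'$ be $H$ followed by exact resampling within seen bands. Then $\pi H'=\pi$. On unseen bands $H'=H$, and on a seen band $H'(b,y)\le\pi(y)/\pi(\X_\ell)$. Draw $b\sim\pi$ and $y\sim H'(b,\cdot)$, so that $y\sim\pi$. The event $H'(b,y)>\kappa\pi(y)$ requires one of the following.
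\begin{itemize}
\item The point $y$ is crowded for $b$. This has probability at most $2\delta$.
\item The band of $y$ is unseen and $\pi(y)<\delta q/(d2^n)$. This has probability at most $\delta$.
\item The band of $y$ has mass less than $1/\kappa$. This has probability at most $d/\kappa\le\delta$.
\end{itemize}
Write $H'=H_1+H_2$, where $H_1$ keeps the entries with $H'(b,y)\le\kappa\pi(y)$. Then $\E_b\sum_yH_2(b,y)\le4\delta$ and $\Var_bH_1(b,y)\le\kappa\pi(y)^2$. It follows that
\[
\E\sum_y\Big|\frac1J\sum_{j=1}^JH'(b_j,y)-\pi(y)\Big|\le\sum_y\pi(y)\sqrt{\kappa/J}+8\delta\le9\delta .
\]
Including the failure of the rejection sampler, $\E[\TV(P_T,\pi)]\le6\delta$. So $\TV(P_T,\pi)>\varepsilon$ with probability at most $6\delta/\varepsilon$.

\paragraph{Step 3: If $\bar\beta>2\delta$, the test rejects.} Now $\Pr_b[\beta(b)>\delta]>\delta$. With probability at least $1-\delta$, one of the $m$ tested points has $\beta(b)>\delta$. Fix such a $b$. Some band $\X_\ell$ contains a set $Y$ of crowded points with $H(b,Y)>\delta/d$. Put $\lambda=2^\ell/Z^*$, so that $\lambda\le\pi(y)<2\lambda$ on this band. Every $y\in Y$ has $H(b,y)>\kappa\lambda$. Hence
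\[
\kappa\lambda<1,\qquad|Y|<\frac1{\kappa\lambda},\qquad\lambda>\frac{\delta q}{2d2^n}.
\]
Let $u_*=4d/(\delta^2\sqrt{\kappa\lambda})>1$. The last inequality gives $u_*^2\le\frac d{2\Lambda}\cdot\frac{2^n}{hq}\le q^2$. So the test uses a block size $u\in[u_*,2u_*)$.

The number $r$ of points of the first block that fall in $Y$ is binomial with mean at least $4/(\delta\sqrt{\kappa\lambda})$. By Chebyshev's inequality, $r\ge2/(\delta\sqrt{\kappa\lambda})$ with probability at least $1-\delta$. Given $r$, these points are independent draws from one law on $Y$. By Maclaurin's inequality, the chance that they are distinct is largest for the uniform law. It is therefore at most
\[
\exp\Big(-\frac{r(r-1)}{2|Y|}\Big)\le e^{-1/\delta^2}\le\delta .
\]
On the other hand, some target block collides in $\X_\ell$ with probability at most
\[
\Lambda\binom u2\cdot2\lambda\le4\Lambda u_*^2\lambda=\frac{64\Lambda d^2}{\delta^4\kappa}\le\delta .
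\]
The test thus rejects with probability at least $1-4\delta$.

\medskip
Combining Steps 2 and 3, $\Pr[\TV(P_T,\pi)>\B]\le2\delta+\max\{6\delta/\varepsilon,\,4\delta\}\le\alpha$.
\end{proof}

\end{document}
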